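# Approximation schemes for the knapsack problem with small objective value gaps in arbitrary positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 0-1 knapsack problem with objective value gaps, the total profit must avoid given intervals. Dolgui, Kovalyov and Quilliot gave fully polynomial time approximation schemes (FPTASes) for gaps polynomially close to zero. They asked whether the problem can be approximated when polynomially many values are forbidden in arbitrary positions. We show that it has an FPTAS. For $n$ items and $M\ge1$ forbidden values, we give a deterministic scheme using $O(n^2M/\varepsilon)$ arithmetic operations and a bounded-error randomized scheme with expected running time $\tilde O(n+(M/\varepsilon)^\rho)$. Here $\rho\in[1,2]$ is any exponent achieved deterministically for integer $(\min,+)$-convolution, and $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and the input numbers. Under the Strong Exponential Time Hypothesis, no scheme has running time linear in $M+1/\varepsilon$ and polynomial in the input length.

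## 1 Introduction

Forbidding even one objective value can make the output of an approximation algorithm infeasible. We study how much it costs to avoid such values in the 0-1 knapsack problem. There are $n$ items with non-negative integer profits $a_j$ and weights $b_j$, and a non-negative integer capacity $B$. For a set $S$ of items, write $a(S)=\sum_{j\in S}a_j$, and similarly for other item parameters. Let $A=\sum_j a_j$. The input also lists, in increasing order, $k\ge1$ disjoint intervals of integers in $[0,A]$, called *gaps*. Their union is denoted by $X$.

**Problem K-Gaps:** maximize $a(S)$ subject to $b(S)\le B$, $a(S)\notin X$ and $S\subseteq\{1,\dots,n\}$.

Let $F^*$ be the optimal value. For rational $0<\varepsilon\le1$, a feasible set is *$(1-\varepsilon)$-approximate* if its profit is at least $(1-\varepsilon)F^*$. Put $M=|X|$ and $P=\max X$. In the special case **K-Small-Gaps**, $M$ is bounded by a fixed polynomial in the input length. In the narrower case **K-Left-Small-Gaps**, $P$ is so bounded.

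Dolgui, Kovalyov and Quilliot [11] introduced these problems. In one of their applications, the gaps are the total loads that a fleet of fully loaded vehicles cannot carry. Such gaps need not be close to zero. Their main theorem is an FPTAS for K-Left-Small-Gaps with running time $O(nP+n^2/\varepsilon)$. They showed that the general problem has no polynomial time approximation unless $\mathcal P=\mathcal{NP}$. For K-Small-Gaps they left open the existence of an FPTAS, and even of any polynomial time approximation algorithm. We know of no later answer.

For the classic problem without gaps, a line of work including Chan [5] and Jin [13] led to the $\tilde O(n+\varepsilon^{-2})$ schemes of Chen, Lian, Mao and Zhang [7] and Mao [16]. The best bound known to us is stated in terms of $(\min,+)$-convolution, which asks for all values $\min_{i+j=t}(u_i+v_j)$ of two integer sequences of length $m$. Call $\rho\in[1,2]$ a *convolution exponent* if this can be done deterministically in time $m^\rho$ times a polynomial in $\log m$ and the bit length of the entries. Trivially, $2$ is a convolution exponent. Alman and Vassilevska Williams [2] obtained the first truly subquadratic algorithms, and Zhou [22, Section 1.1] reports the exponent $1.834$ from an algorithm of Liu. Chen, Lian, Mao and Zhang [9] recently gave a deterministic $\tilde O(n+\varepsilon^{-\rho})$ scheme for the classic problem. None of these knapsack schemes controls the exact profit of its output.

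Throughout, $\rho$ is any convolution exponent. The number $U\ge2$ bounds $n$, $A$, $B$, $\sum_jb_j$ and the denominator of $\varepsilon$, and $\tilde O$ hides powers of $\log U$. Our main bound depends only on the local number of forbidden values,
$$\mu=1+\max_{f\ge0}\,\bigl|X\cap[f,(1+\varepsilon)f]\bigr|\ \le\ \min\{M+1,\ \varepsilon P+2\}.$$
We prove two results for arbitrary instances of K-Gaps.

* A deterministic algorithm finds a $(1-\varepsilon)$-approximate solution in $O(\min\{nP+n^2/\varepsilon,\ n^2M/\varepsilon\})$ arithmetic operations (Theorem 1). This contains the main theorem of [11] and answers its open question.
* A randomized algorithm finds such a solution with probability at least $4/5$, in expected time $\tilde O(n+k+(\mu/\varepsilon)^\rho)$ (Theorem 2). This time is both $\tilde O(n+(M/\varepsilon)^\rho)$ and $\tilde O(n+(P+1/\varepsilon)^\rho)$.

Thus, at the price of randomization and factors of $\log U$, the bound of [9] extends to arbitrary gaps with $1/\varepsilon$ replaced by $\mu/\varepsilon$.

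Several of our tools come from earlier work. The first algorithm combines the interval partitioning of Sahni [18], as used in [11], with the idea of representative families (Monien [17]). The second uses the two-level colour coding of Bringmann [3] and hashing of sumsets modulo primes (cf. Chan and Lewenstein [6]). It also uses exchanges across a cut of the efficiency order [7, 13, 16]. The closest work is [9], which has one-sided exchanges that preserve the capacity, and separate lists for selected and omitted items. The alternative between small total size and additive structure in a tree of sumsets appears in [8], and exchanges based on Kneser's theorem appear in Vaughn [21]. Our main additional ingredient is an exchange that preserves the profit *exactly modulo $p$* while increasing the table sizes only by a factor of $p$ (Lemmas 4 and 5). No existing knapsack approximation scheme is used as a subroutine.

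Section 2 gives conditional lower bounds. Section 3 presents the algorithms, and Section 4 contains a summary and an extension.

## 2 Computational complexity

The bound of [11] is additive in the gap parameter and $1/\varepsilon$. The following observation explains why ours involve the product $M/\varepsilon$.

Consider a classic knapsack instance in which no set of weight at most $B$ has profit above $T$, where $T\le A$. Choose an integer $M$ with $1\le M\le T$, introduce the single gap $[T-M,T-1]$, and put $\varepsilon=M/T$. If profit $T$ is attainable, then every $(1-\varepsilon)$-approximate solution has profit exactly $T$. An approximation scheme therefore decides whether $T$ is attainable, on an instance with $M/\varepsilon=T$.

**Proposition 1.** *Assume the Strong Exponential Time Hypothesis (SETH), and let $0<\xi<1$. No algorithm finds $(1-\varepsilon)$-approximate solutions of K-Gaps in time $(M/\varepsilon)^{1-\xi}\operatorname{poly}(n,\log U)$ or in time $(M+1/\varepsilon)^{2-\xi}\operatorname{poly}(n,\log U)$. This holds even if there is one gap and $a_j=b_j$ for all $j$.*

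**Proof.** Abboud, Bringmann, Hermelin and Shabtay [1, Theorem 1] proved under SETH that, for every $\xi'>0$, there is $\gamma>0$ such that Subset Sum with target $T$ cannot be solved in time $O(T^{1-\xi'}2^{\gamma n})$. We may assume that all numbers are at most $T$ and that their sum is at least $T$. Apply the observation with $a_j=b_j$, $B=T$ and $M=\lceil\sqrt T\,\rceil$. Either running time would contradict the quoted theorem. ∎

For randomized algorithms, the same statement follows from the randomized form of SETH.

Next consider a decision version of convolution. Given sequences $u,v,w$ indexed by $0,\dots,N-1$, with integer entries in $[0,V]$, and an integer $\tau\in[0,3V]$, decide whether $u_i+v_j+w_l\le\tau$ for some indices with $i+j+l=N-1$. We encode it in the manner of [10, 15].

**Proposition 2.** *Let $\beta\ge1$. If K-Gaps with one gap has an approximation scheme with running time $\tilde O((n+M/\varepsilon)^\beta)$, then this decision problem is solvable in time $N^\beta\operatorname{polylog}(N+V)$. The reduction can use any prescribed $M\in\{1,\dots,N\}$.*

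**Proof.** For each index $i$, create three items with profits $3Nc+i$, where $c=101,104,116$. They correspond to $u_i,v_i,w_i$, respectively. The weight of an item is $3V+1$ times its profit, plus the corresponding entry. Put $T=3N\cdot321+N-1$ and $B=(3V+1)T+\tau$.

No set of weight at most $B$ has profit above $T$. A set of profit $T$ has exactly three items. Their indices sum to $N-1$ and their values of $c$ sum to $321$, which forces one item from each sequence. Hence $T$ is attainable exactly for yes-instances. Apply the observation, noting that $n+T=O(N)$. ∎

## 3 Problem with gaps in arbitrary positions

The randomized scheme replaces the gaps by a congruence modulo a random prime. Sections 3.1–3.3 treat the resulting auxiliary problem, which has no gaps. Section 3.4 returns to K-Gaps. Its deterministic scheme can be read independently.

### 3.1 Lists of labelled sets

In Sections 3.1–3.3, all profits are positive, and every item has a *label* $g_j\in\mathbb Z_p$ for some integer $p\ge1$. We are also given an integer profit bound $F\ge1$, and we assume that $U\ge p,F$. Put
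$$\kappa=4\lceil\log_2U\rceil+10,\qquad \Lambda=10^7\kappa^3,\qquad \delta=\frac{\varepsilon F}{9\kappa^7}.$$

Let $\sigma\in\{+1,-1\}$. A set $W$ *$\sigma$-represents* a set $S$ *with error $e$* if
$$g(W)=g(S),\qquad \sigma b(W)\le\sigma b(S),\qquad |a(W)-a(S)|\le e.$$
If no sign is mentioned, it is $+1$. Errors add under composition, and under unions over disjoint ground sets. Taking complements in a common ground set reverses the sign.

A *list* is a family of sets. Each member is stored by its profit, weight and label, together with pointers from which its items can be recovered. A list represents $S$ if one of its members does. For $\eta>0$, the *$\eta$-key* of $W$ is
$$(\lfloor a(W)/\eta\rfloor,\ g(W))\in\mathbb Z\times\mathbb Z_p.$$
Every $\eta$ used below is a ratio of $O(\log U)$-bit integers.

We use the theorem of Bringmann, Fischer and Nakos [4] that the sumset of two sets $C,C'\subseteq\{0,\dots,N\}$ can be computed deterministically in time $|C+C'|\operatorname{polylog}N$.

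**Lemma 1.** *Let $\mathcal A,\mathcal B$ be lists on disjoint ground sets, and fix $\eta$ and $\sigma$. Suppose that the unions $W\cup W'$, with $W\in\mathcal A$ and $W'\in\mathcal B$, have $z$ distinct $\eta$-keys. One can compute a list $\mathcal A\oplus\mathcal B$ of $y\le4z$ such unions that $\sigma$-represents each of the unions with error $2\eta$. The expected time is $\tilde O(1+|\mathcal A|+|\mathcal B|+y^\rho)$. For a given bound $y_0$, the case $y>y_0$ can be detected in time $\tilde O(1+|\mathcal A|+|\mathcal B|+y_0)$.*

**Proof.** In each list, keep one member minimizing $\sigma b$ for each key. Encode a key $(u,r)$, with $0\le r<p$, by the integer $2pu+r$. Let $C,C'$ be the two sets of codes. Compute $C+C'$ and put $y=|C+C'|$. Imposing a time limit on this computation gives the last assertion.

A sum of codes determines, and is determined by, the integers $u+u'$ and $r+r'$. The key of the union leaves at most two possibilities for each of them, so $y\le4z$. Two pairs with the same code sum give unions with equal labels and with profits differing by less than $2\eta$. It therefore suffices to find a pair minimizing $\sigma b$ for every code sum.

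Let $\ell=O(\log U)$ bound the bit length of the sums. Choose $q$ uniformly among the first $2\ell y$ primes, so that $q=\tilde O(y)$. A non-zero difference of two sums has at most $\ell$ prime divisors. Hence any given sum is, with probability at least $1/2$, the only element of $C+C'$ in its residue class modulo $q$.

Fold both lists into arrays indexed modulo $q$, keeping the minimum of $\sigma b$ in each position and a large number in empty positions. Convolve the arrays and fold the output modulo $q$. Minimizing pairs are recovered by first multiplying all entries by $q$ and adding the index to each entry of one array. This handles every sum that is alone in its class. Repeat until all sums have been handled, which takes $O(\log(y+2))$ rounds in expectation. ∎

We call this operation a *join with step $\eta$*, and we call $y$ its *size*.

### 3.2 Thin sets

Let $I$ be a set of items with profits in $[\alpha,2\alpha)$, and let $L$ be a positive integer. For $J\subseteq I$ and an integer $s\ge1$, let $K(J,s)$ be the set of $(s\alpha/L)$-keys of the subsets of $J$ with at most $s$ items. Note that $|K(J,s)|\le2Lp$.

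A partition $J_1,\dots,J_m$ of $I$, with empty parts allowed, is *$s$-balanced* for $Z\subseteq I$ if
$$|Z\cap J_v|\le s\ \text{ for all }v,\qquad ms\le2\kappa^2|Z|.$$
We call $Z$ *thin* in $(I,L)$ if, for every $s$ and every partition that is $s$-balanced for $Z$,
$$\sum_{v=1}^m|K(J_v,s)|\le\Lambda Lp. \tag{1}$$
The empty set is thin. If a balanced partition violates (1), then $m>\Lambda/2$, and so
$$|Z|/s\ \ge\ m/(2\kappa^2)\ \ge\ 96. \tag{2}$$

We first show that thin sets can be represented quickly. We then show that every other set can be shortened.

**Procedure Thin$(I,L,\sigma)$.** Perform the following run for each power of two $t<2|I|$. All joins have sign $\sigma$. Abandon a run as soon as the total size of its joins would exceed $8\kappa^3\Lambda Lp$. Return the empty set together with the root lists of all completed runs.

**Step 1 (Distribution).** Assign the items of $I$ independently and uniformly to the $t$ leaves of a complete binary tree. For height $h\ge0$, put $s_h=2^h\kappa^2$ and $\eta_h=s_h\alpha/L$.

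**Step 2 (Leaves).** At each leaf, repeat the following $\kappa$ times. Colour its items independently and uniformly with $\kappa^2$ colours. For each colour, form the list consisting of the empty set and the singletons of that colour. Join these lists successively with step $\eta_0$. The list of the leaf is the union of the $\kappa$ results.

**Step 3 (Recursion).** At each node of height $h\ge1$, join the lists of its children with step $\eta_h$.

**Lemma 2.** *Procedure Thin takes expected time $\tilde O(|I|+(Lp)^\rho)$ and returns $\tilde O(Lp)$ sets. For every fixed thin set $Z$, with probability at least $1-1/(10n)$, its output $\sigma$-represents $Z$ with error $8\kappa^4|Z|\alpha/L$.*

**Proof.** The initial lists have total length $\tilde O(|I|)$, and each computed list enters at most one further join. The time and size bounds follow from Lemma 1, the limit on the total size, and the inequality $\sum y_i^\rho\le(\sum y_i)^\rho$.

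Let $Z\ne\emptyset$, and consider the run with $|Z|\le t<2|Z|$. A given leaf receives more than $\kappa$ items of $Z$ with probability at most $1/\kappa!\le2^{-\kappa}$. If it receives at most $\kappa$, each colouring gives them distinct colours with probability at least $1/2$. Thus, except with probability $2t\,2^{-\kappa}\le1/(10n)$, every leaf has at most $\kappa$ items of $Z$ and a colouring that separates them. Assume this event.

The $t/2^h$ nodes of height $h$ define a partition of $I$ that is $s_h$-balanced for $Z$. Every union considered at such a node has at most $s_h$ items. So a join at a node with item set $J$ has size at most $4|K(J,s_h)|$. There are at most $\kappa^3$ joins per leaf and at most $\kappa$ further levels. By (1), the total size is at most $4(\kappa^3+\kappa)\Lambda Lp$, and the run is completed.

Follow the parts of $Z$ through the separating colourings and up the tree. The joins at the leaves contribute error at most $t\kappa^2\cdot2\eta_0=2\kappa^4t\alpha/L$. Each further level contributes at most $(t/2^h)\cdot2\eta_h=2\kappa^2t\alpha/L$. The total is at most $4\kappa^4t\alpha/L\le8\kappa^4|Z|\alpha/L$. ∎

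The exchange argument needs the following classical fact (Shepherdson [20], Hamidoune [12]).

**Fact.** *If $C$ is a non-empty subset of a finite abelian group $\Gamma$, then some non-empty sequence of at most $u=\lceil|\Gamma|/|C|\rceil$ elements of $C$, with repetitions allowed, has sum zero.*

We recall its derivation from the Kemperman–Scherk theorem [14, 19]. That theorem states that finite subsets $D_1,D_2$ of an abelian group satisfy $|D_1+D_2|\ge|D_1|+|D_2|-1$ whenever some element of $D_1+D_2$ has a unique representation. Suppose that the Fact fails, and put $D=C\cup\{0\}$. Then $0\notin C$. For $2\le i\le u$, zero has a unique representation as an element of the $(i-1)$-fold sumset of $D$ plus an element of $D$. So the $u$-fold sumset has at least $u|C|+1>|\Gamma|$ elements, a contradiction.

**Lemma 3.** *Let $1\le r\le n$. For $v=1,\dots,r$, let $E_v^+$ and $E_v^-$ be subsets of $\mathbb Z\times\mathbb Z_p$ with first coordinates in $[2L,22L]$ and $[-22L,-2L]$, respectively. Suppose that both $\sum_v|E_v^+|$ and $\sum_v|E_v^-|$ are at least $3200\kappa Lp$. Then there are a non-empty set $V\subseteq\{1,\dots,r\}$ and elements $x_v\in E_v^+\cup E_v^-$, $v\in V$, with sum zero.*

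**Proof.** Let $C_j^+$ consist of the elements that lie in at least $j$ of the sets $E_v^+$. Then $\sum_{j=1}^r|C_j^+|=\sum_v|E_v^+|$. Since $\sum_{j\le r}1/j\le\kappa$, there is an index $j^+$ such that $C^+=C^+_{j^+}$ satisfies
$$j^+|C^+|\ge3200Lp.$$
Define $j^-$ and $C^-$ in the same way. Negating all elements if necessary, assume that $j^+\le j^-$.

Choose $q=(q_1,q_2)$ with $-q\in C^-$. The group $(\mathbb Z\times\mathbb Z_p)/\langle q\rangle$ has order $q_1p\le22Lp$. Since $q_1\ge2L$, each coset contains at most $11$ elements of $C^+$. Apply the Fact to the image of $C^+$. It gives a sequence of $u\ge1$ elements of $C^+$ whose sum is $hq$ for an integer $h$, where
$$u\le\lceil242Lp/|C^+|\rceil\le263Lp/|C^+|.$$
The last inequality uses $|C^+|\le21Lp$. Comparing first coordinates gives $1\le h\le11u$.

Append $h$ copies of $-q$. The resulting sequence has sum zero and length at most $12u\le3156Lp/|C^+|\le j^+$. Each of its terms belongs to $E_v^+\cup E_v^-$ for at least $j^+$ indices $v$. We can therefore assign distinct indices to the terms greedily. ∎

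**Lemma 4.** *Suppose that $Z$ is not thin in $(I,L)$. Let $Y$ be a set of at least $|Z|/8$ items outside $I$, with profits in $[\alpha,2\alpha)$ and arbitrary labels. For either sign $\sigma$, there are $Z'\subseteq I$ and $Y'\subseteq Y$ such that*

1. *$|Z'|<|Z|$ and $|Z\setminus Z'|\ge4|Z'\setminus Z|$;*
2. *$g(Z)=g(Z')+g(Y')$;*
3. *$d=a(Z)-a(Z')-a(Y')$ satisfies $0\le\sigma d\le(|Z|-|Z'|)\alpha/L$.*

**Proof.** Take an $s$-balanced partition $J_1,\dots,J_m$ that violates (1). Put $\eta=s\alpha/L$ and $r=\lfloor|Z|/(96s)\rfloor$. By (2) and $|Z|\le ms$, we have $m/(384\kappa^2)\le r\le m$. Number the parts in non-increasing order of $|K(J_v,s)|$. Then
$$\sum_{v\le r}|K(J_v,s)|\ge\frac{\Lambda Lp}{384\kappa^2}\ge6400\kappa Lp. \tag{3}$$

The first $r$ parts contain at most $rs$ items of $Z$. Hence we can choose disjoint sets $R_1,\dots,R_r\subseteq Z$ outside these parts, with $4s$ items each. Since $12rs\le|Z|/8$, we can also choose disjoint sets $Y_1,\dots,Y_r\subseteq Y$ with $12s$ items each.

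A *move at $v\le r$* is a choice of a set $W_v\subseteq J_v$ with $|W_v|\le s$ and a set $Y_v'\in\{\emptyset,Y_v\}$. Put
$$d_v=a(Z\cap J_v)+a(R_v)-a(W_v)-a(Y_v'),$$
and define $\gamma_v\in\mathbb Z_p$ by the same formula with $g$ in place of $a$. The *effect* of the move is $(\lfloor\sigma d_v/\eta\rfloor,\gamma_v)$.

If $Y_v'=\emptyset$, then $2L<d_v/\eta<10L$. If $Y'_v=Y_v$, then $-22L<d_v/\eta<-2L$. So the two choices of $Y_v'$ give, in some order, sets of effects $E_v^+$ and $E_v^-$ in the ranges required by Lemma 3.

For a fixed $Y_v'$, the effect determines $g(W_v)$ and confines $a(W_v)$ to an interval of length $\eta$. It thus leaves at most two possibilities for the $\eta$-key of $W_v$. Hence $|E_v^\pm|\ge|K(J_v,s)|/2$. By (3) and Lemma 3, there are moves at a non-empty set $V$ of indices whose effects sum to zero. Set
$$Z'=\Bigl(Z\setminus\bigcup_{v\in V}(J_v\cup R_v)\Bigr)\cup\bigcup_{v\in V}W_v,\qquad Y'=\bigcup_{v\in V}Y'_v .$$

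We have $|Z\setminus Z'|\ge4s|V|$ and $|Z'\setminus Z|\le s|V|$, which gives assertion 1. The second coordinates of the effects give assertion 2. Finally, $d=\sum_{v\in V}d_v$, so the first coordinates give $0\le\sigma d<|V|\eta=s|V|\alpha/L$. Since $|Z|-|Z'|\ge3s|V|$, assertion 3 follows. ∎

### 3.3 Reduction to a series of (min,+)-convolutions

We now divide the items into pieces so that only thin sets have to be represented.

**Procedure Lists$(F,p,\varepsilon)$**

**Step 1 (Classes).** Delete the items with $a_j>F$. Divide the others into classes $\alpha\le a_j<2\alpha$, where $\alpha$ is a power of two. There are at most $\kappa$ non-empty classes. Perform Steps 2–4 for each of them.

**Step 2 (Nodes).** Sort the class by non-decreasing ratio $e_j=b_j/a_j$. Let $n_0$ be the smaller of $\lceil F/\alpha\rceil$ and the size of the class. The first $n_0$ items form the *head*, and the others form the *tail*. Divide the head into consecutive *blocks* of $\lceil\delta/\alpha\rceil$ items, the last one possibly shorter. Build a balanced binary tree whose leaves are the blocks in this order. The *nodes* are the item sets of the vertices of this tree, together with the tail if it is non-empty. For a node $J$, put
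$$L_J=\lceil\alpha\min\{|J|,n_0\}/\delta\rceil.$$

**Step 3 (Pieces).** Partition each node $J$ into *right pieces* according to the value $e_j-\min_{i\in J}e_i$. There is one piece for the value zero and one for each occurring range $[2^h,2^{h+1})$, $h\in\mathbb Z$. Partition $J$ a second time into *left pieces*, using $\max_{i\in J}e_i-e_j$.

The list of a right piece $I$ is the output of Thin$(I,L_J,+1)$. The list of a left piece $I$ consists of the complements in $I$ of the sets returned by Thin$(I,L_J,-1)$.

**Step 4 (Recursion).** From now on, all joins have step $\delta$ and sign $+1$, and sets of profit above $2F$ are discarded from their inputs. For each node $J$, obtain $\mathcal R(J)$ by joining the lists of its right pieces, and $\mathcal L(J)$ by joining the lists of its left pieces. For a block, put $\mathcal C(J)=\mathcal R(J)$. For a node with left child $J_1$ and right child $J_2$, put
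$$\mathcal C(J)=\bigl(\mathcal C(J_1)\oplus\mathcal R(J_2)\bigr)\cup\bigl(\mathcal L(J_1)\oplus\mathcal C(J_2)\bigr).$$
The list of the class is $\mathcal C(\text{head})$, joined with $\mathcal R(\text{tail})$ if the tail is non-empty.

**Step 5 (Output).** Join the lists of all classes. If there are no classes, return $\{\emptyset\}$.

A non-zero difference of two ratios $e_j$ lies in $[U^{-2},U]$. Hence a node has at most $\kappa$ pieces of each kind.

Fix a class. A *cut* is the position just before a block $Q$. Let $G$ denote the set of items of the class that precede the cut. The left siblings along the path from $Q$ to the root partition $G$. The right siblings, the block $Q$ and the tail partition the rest of the class. The *pieces of the cut* are the left pieces of the former nodes and the right pieces of the latter. They partition the class, and there are at most $\kappa^2$ of them. For such a piece $I$, write $L_I$ for the number $L_J$ of its node. The *deviation* of a set $T$ in $I$ is $(T\triangle G)\cap I$.

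**Lemma 5.** *Let $S$ be a subset of a class with $a(S)\le F$. There are a cut and a subset $T$ of the class such that $a(T)\le a(S)$ and $T$ represents $S$ with error $4\kappa^4\delta$. Moreover, for every piece $I$ of the cut, the deviation $Z_I$ of $T$ is thin in $(I,L_I)$ and satisfies*
$$|Z_I|\,\alpha/L_I\le\delta. \tag{4}$$

**Proof.** Choose the last cut with $a(G)\le a(S)-\kappa^2\delta$. If there is none, choose the first cut, for which $G=\emptyset$. Let $Q$ be the block after the cut. Then $a(G\cup Q)\ge a(S)-\kappa^2\delta$. If $Q$ is not the last block, this follows from the choice of the cut. Otherwise $G\cup Q$ is the head, which either contains $S$ or has profit at least $F$. Since $a(Q)\le2\delta+2\alpha$, we obtain
$$a(S)-a(G)\le(\kappa^2+2)\delta+2\alpha. \tag{5}$$

Let $\lambda\ge0$ be the ratio of the first item of $Q$, and put $c_j=a_j|e_j-\lambda|$. Every subset $T$ of the class satisfies
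$$b(T)=b(G)+\lambda\bigl(a(T)-a(G)\bigr)+c(T\triangle G). \tag{6}$$
Within a piece of the cut, $|e_j-\lambda|$ is a non-negative constant plus the difference used in Step 3. Any two items $i,j$ of the piece therefore satisfy $c_i\le4c_j$. Consequently, for subsets $Z,Z'$ of one piece,
$$|Z\setminus Z'|\ge4|Z'\setminus Z|\quad\Longrightarrow\quad c(Z')\le c(Z). \tag{7}$$

Start with $T=S$. Inequality (4) holds initially, because every node in the head has at most $n_0$ items and $|S|\le n_0$. We modify $T$ in two phases. Neither phase increases the cardinality of any deviation, so (4) is preserved.

*First phase.* Write $D^+=T\setminus G$ and $D^-=G\setminus T$. For a right piece, let $Y=D^-$ and $\sigma=+1$. For a left piece, let $Y=D^+$ and $\sigma=-1$. While some piece $I$ has a deviation $Z$ that is not thin and satisfies $|Y|\ge|Z|/8$, apply Lemma 4. Change $T$ by replacing $Z$ with $Z'$ in $T\triangle G$ and deleting $Y'$ from $T\triangle G$.

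Such a step preserves $g(T)$ and decreases $a(T)$ by $\sigma d\ge0$. By (6) and (7), it does not increase $b(T)$. It reduces $|Z_I|$ and enlarges no other deviation, so the phase terminates. By assertion 3 of Lemma 4 and by (4), the steps applied to one piece lose at most $\delta$ in total. The whole phase thus loses at most $\kappa^2\delta$ in profit.

Consider the set $T$ at the end of this phase. If there are left pieces, then $G\ne\emptyset$, and so
$$a(T)\ge a(S)-\kappa^2\delta\ge a(G).$$
Hence $a(D^+)\ge a(D^-)$, which gives $|D^+|\ge|D^-|/2$. Every left piece then meets the condition on $|Y|$, so its deviation is thin.

Suppose that a right piece has a deviation $Z$ that is not thin. Then $|D^-|<|Z|/8$, so $a(D^-)\le a(Z)/4$. Also $2\alpha\le a(Z)/4$ by (2). Using (5), we get
$$a(Z)\le a(D^+)=a(T)-a(G)+a(D^-)\le(\kappa^2+2)\delta+a(Z)/2.$$
Therefore $a(Z)\le3\kappa^2\delta$.

*Second phase.* For each such right piece, apply Lemma 4 repeatedly with $\sigma=+1$ until its deviation is thin. Each time, let $Y$ consist of $|Z|$ fictitious items of profit $\alpha$ and label zero. Replace $Z$ by $Z'$ in $T$, and ignore $Y'$.

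Each step has $g(Z')=g(Z)$, $a(Z')\le a(Z)$ and $|Z'|<|Z|$. By (6) and (7), the weight does not increase. Other pieces are unaffected. The total loss in one piece is at most its profit at the start of the phase, which is at most $3\kappa^2\delta$.

All deviations are now thin, and the total loss is at most $\kappa^2\delta+3\kappa^4\delta\le4\kappa^4\delta$. ∎

The exchanges belong to the analysis only, and the procedure never performs them. We can now state what it computes.

**Statement 1.** *For items with positive profits and labels in $\mathbb Z_p$, Procedure Lists takes expected time $\tilde O(n+(p/\varepsilon)^\rho)$. For every fixed set $S$ with $a(S)\le F$, with probability at least $9/10$, its output contains a set $W$ such that*
$$g(W)=g(S),\qquad b(W)\le b(S),\qquad |a(W)-a(S)|\le\varepsilon F.$$

**Proof.** We first bound the time. In each class $\alpha n_0\le2F$, so there are at most $2F/\delta+1$ blocks. The numbers $L_J$ on one level of the tree sum to $O(F/\delta)$, and the tail has $L_J=O(F/\delta)$. Hence $\sum_JL_J=\tilde O(1/\varepsilon)$ over all classes. Every item lies in $\tilde O(1)$ pieces. By Lemma 2, Step 3 takes expected time $\tilde O(n+(p/\varepsilon)^\rho)$.

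A node $J$ in a head requires $O(\kappa)$ joins in Step 4. The unions in each have at most $p(1+a(J)/\delta)\le3pL_J$ keys. There are $\tilde O(1)$ other joins, each with at most $p(1+4F/\delta)$ keys. The total size of these joins is $\tilde O(p/\varepsilon)$, and Lemma 1 gives the time bound.

For correctness, apply Lemma 5 to the part of $S$ in each class. The resulting cuts and sets $T$ do not depend on the random choices. Their pieces are disjoint and non-empty, so there are at most $n$ of them. By Lemma 2 and (4), with probability at least $9/10$, the list of every such piece $I$ represents $T\cap I$ with error $8\kappa^4\delta$. For left pieces, this uses the reversal of the sign under complementation.

In Step 4, follow the path from the block after the cut to the root. The joins for this path and the tail combine exactly the pieces of the cut. There are fewer than $\kappa^2$ of them, including those that form the lists $\mathcal L$ and $\mathcal R$ involved. Step 5 adds at most one join per class. The total error is at most
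$$\kappa\,(4\kappa^4+8\kappa^6+2\kappa^2+2)\,\delta\le9\kappa^7\delta=\varepsilon F.$$
Each intermediate representative approximates a set of profit at most $F$ with error at most $\varepsilon F$, so none is discarded. ∎

### 3.4 Two FPTASes for the problem K-Small-Gaps

The first scheme keeps several partial solutions with distinct profits in each profit interval, so that one of them avoids the gaps after completion. The width of the intervals is computed from the best *permitted* profit, since the largest profit of a partial solution may be far above $F^*$. We may assume that $\varepsilon\le1/2$.

**Algorithm $D_\varepsilon$**

**Step 1 (Initialization).** Put $\mathcal S_0=\{\emptyset\}$.

**Step 2 (Recursion).** For $j=1,\dots,n$, form the sets $S$ and $S\cup\{j\}$ for all $S\in\mathcal S_{j-1}$. Delete those of weight above $B$, and keep one lightest set for each profit. Call the resulting list $\mathcal Z_j$. Let $\Phi_j$ be its largest profit outside $X$, or zero if there is none.

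If $\Phi_j=0$, put $\mathcal S_j=\mathcal Z_j$. Otherwise put
$$\delta_j=\varepsilon\Phi_j/n,\qquad q_j=1+|X\cap[\Phi_j/2,\infty)|.$$
Place in $\mathcal S_j$ all sets of $\mathcal Z_j$ with profit above $\Phi_j$. Group the others by $\lfloor a(S)/\delta_j\rfloor$. Add to $\mathcal S_j$ the $q_j$ lightest sets of each group, or the whole group if it is smaller.

**Step 3 (Output).** Return a most profitable feasible set of $\mathcal S_n$. If there is none, report infeasibility.

**Theorem 1.** *For every instance of K-Gaps, Algorithm $D_\varepsilon$ finds a $(1-\varepsilon)$-approximate solution or correctly reports infeasibility, using*
$$O\bigl(\min\{nP+n^2/\varepsilon,\ n^2M/\varepsilon\}\bigr)$$
*arithmetic operations. In particular, it is a deterministic FPTAS for K-Small-Gaps.*

**Proof.** Any returned set is feasible. Suppose that an optimal set $S^*$ exists, and put $S_j^*=S^*\cap\{j+1,\dots,n\}$. We show by induction that, for some $S\in\mathcal S_j$, the set $S\cup S_j^*$ is feasible and has profit at least $(1-j\varepsilon/n)F^*$. This is clear for $j=0$.

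The assertion for $j-1$ gives a set $S\in\mathcal Z_j$ such that $S\cup S^*_j$ is feasible and has profit at least $(1-(j-1)\varepsilon/n)F^*$. If $S$ is kept, we are done. Otherwise $\mathcal S_j$ contains $q_j$ sets that are no heavier than $S$ and have distinct profits greater than $a(S)-\delta_j$.

Add $S_j^*$ to each of these sets. The resulting sets respect the capacity. Since $\Phi_j\le F^*$, their profits are distinct and at least
$$(1-j\varepsilon/n)F^*\ge F^*/2\ge\Phi_j/2.$$
At most $q_j-1$ of these profits lie in $X$, so one of the sets is feasible. This completes the induction, and the case $j=n$ gives the guarantee.

All profits above $\Phi_j$ in $\mathcal Z_j$ are forbidden. Hence
$$|\mathcal S_j|\le M+(M+1)(n/\varepsilon+1).$$
For the other bound, if $\Phi_j\le2P$, then all profits in $\mathcal Z_j$ are at most $2P$, and $|\mathcal S_j|\le2P+1$. If $\Phi_j>2P$, then $q_j=1$ and no profit exceeds $\Phi_j$, so $|\mathcal S_j|\le n/\varepsilon+1$.

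Keep the lists sorted by profit and store the sets by pointers. With merging and linear-time selection, iteration $j$ takes $O(|\mathcal S_{j-1}|+k)$ operations. Since $k\le\min\{M,P+1\}$, both bounds follow. ∎

The second scheme applies Statement 1 with a modulus that separates $F^*$ from all nearby forbidden values.

**Algorithm $R_\varepsilon$**

**Step 1 (Initialization).** Delete the items of profit zero. Record the empty set as a candidate. Perform Steps 2 and 3 for each power of two $F$ with $1\le F\le2A$.

**Step 2 (Modulus).** Cover $[F/4,5F/4]$ by $\lceil4/\varepsilon\rceil$ consecutive closed intervals of length $\varepsilon F/4$, starting at $F/4$. Let $m_F$ be one plus the largest number of elements of $X$ in one of these intervals. Choose $p$ uniformly among the first $30m_F\lceil\log_2U\rceil$ primes.

**Step 3 (Candidates).** Put $g_j=a_j\bmod p$. Record as candidates the sets returned by Lists$(F,p,\varepsilon/4)$.

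**Step 4 (Output).** Return a most profitable feasible candidate, if there is one.

**Theorem 2.** *Let $\rho\in[1,2]$ be a convolution exponent. On every instance of K-Gaps, Algorithm $R_\varepsilon$ takes expected time*
$$\tilde O\bigl(n+k+(\mu/\varepsilon)^\rho\bigr).$$
*It never returns an infeasible set. If the instance is feasible, it returns a $(1-\varepsilon)$-approximate solution with probability at least $4/5$.*

**Proof.** Each interval in Step 2 starts at some $f\ge F/4$, and so lies in $[f,(1+\varepsilon)f]$. Hence $m_F\le\mu$ and $p=\tilde O(\mu)$. One scan of the gaps computes $m_F$ in time $\tilde O(k+1/\varepsilon)$. Both $p$ and $F$ are polynomially bounded in $U$, so enlarging $U$ for Procedure Lists changes $\log U$ only by a constant factor. Each candidate is tested by binary search among the gaps, and only the returned set is reconstructed. The time bound now follows from Statement 1.

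If $F^*=0$, the empty set is optimal. Otherwise fix an optimal set $S^*$ without items of profit zero, and consider the iteration with $F/2<F^*\le F$. The window
$$[F^*-\varepsilon F/4,\ F^*+\varepsilon F/4]$$
is covered by at most three intervals of Step 2. It therefore contains fewer than $3m_F$ forbidden values. For each such value $x$, the non-zero integer $F^*-x$ has at most $\log_2U$ prime divisors. So, with probability at least $9/10$, no forbidden value in the window is congruent to $F^*$ modulo $p$.

For any choice of $p$, Statement 1 gives, with probability at least $9/10$, a candidate $W$ such that $b(W)\le b(S^*)\le B$, $a(W)\equiv F^*\pmod p$, and $a(W)$ lies in the window. Both events occur with probability at least $4/5$. In that case $a(W)\notin X$, and $a(W)\ge F^*-\varepsilon F/4\ge(1-\varepsilon)F^*$. ∎

Taking the best result of $r$ independent runs reduces the failure probability to at most $5^{-r}$. Since $k\le\min\{M,P+1\}$ and $\mu/\varepsilon\le\min\{2M/\varepsilon,\ P+2/\varepsilon\}$, the two theorems give the following.

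**Statement 2.** *K-Small-Gaps has a deterministic FPTAS using $O(n^2M/\varepsilon)$ arithmetic operations, and a bounded-error randomized FPTAS with expected time $\tilde O(n+(M/\varepsilon)^\rho)$. For K-Left-Small-Gaps, the same algorithms have the bounds $O(nP+n^2/\varepsilon)$ and $\tilde O(n+(P+1/\varepsilon)^\rho)$, respectively.*

## 4 Conclusions and extensions

The knapsack problem with polynomially many forbidden objective values has an FPTAS, wherever these values lie. With randomization, the problem reduces to $(\min,+)$-convolutions of expected total length $\tilde O(M/\varepsilon)$. Under SETH, a dependence on the product $M/\varepsilon$ is necessary already for one gap. By Proposition 2, any smaller exponent for K-Gaps would also be an exponent for the decision version of convolution. We do not claim that this decision version has the same exponent as convolution itself.

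Statement 1 allows arbitrary labels. It therefore also applies to the knapsack problem with positive profits and a side constraint $\sum_{j\in S}g_j\in R$, where $R\subseteq\mathbb Z_p$ is given. Trying all powers of two $F\le2A$ gives a bounded-error randomized approximation scheme for this problem with expected time $\tilde O(n+(p/\varepsilon)^\rho)$.

It remains open whether the bound of Theorem 2 can be achieved deterministically. Besides derandomizing Procedure Lists, one would need a substitute for the random prime that separates the unknown optimum from the forbidden values.
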